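# Three Modes Reproduce Any Trajectory: Sharp Rates for Simulating Data with Switched Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a switched system with latent switching can reproduce data that it did not generate. The data is an arbitrary trajectory in $[0,1]^n$, $n\ge2$, that moves by at most $h$ per step. The model runs freely and must stay close to the data at all times. We prove that with two affine modes the worst-case error stays bounded away from zero as $h\to0$. In contrast, three modes, chosen before the data is seen, reproduce every trajectory with vanishing error. For every $m\geq3$ and every $n\ge2$, the optimal error with $m$ modes is $\Theta(h^{1/\kappa})$, where $\kappa$ is an explicit integer. For $n\ge m$, it equals $\log_2\log_m n+O(1)$, which is exponentially smaller than the value suggested by nonholonomic motion planning. The upper bound combines nested commutators with a realization lemma for free Lie algebras. The lower bound holds for all models, including those fitted to the data. For linear modes and relative error, the same rate holds up to an additive constant in $\kappa$.

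## 1 Introduction

Berger et al. [1] learn a switched linear system by finding $m$ matrices such that each observed transition is explained, within a tolerance, by one of them. The switching signal is latent and unconstrained. Their three case studies (handwriting, an acrobot and a cartpole) all use three modes. For the mechanical systems, they report one-step errors and also plot trajectories of the learned model against the data.

A latent switching signal is also a control input, and it can steer a simulation toward the data. This raises a question: *how many modes suffice to reproduce every finely sampled trajectory, and how accurately?* The answer is a baseline for identification, since that accuracy is available to a model that knows nothing about the system.

We determine this accuracy up to a constant factor, for every number of modes and every dimension $n\ge2$. The main idea is that the cost of moving along an iterated Lie bracket of the modes depends on the *depth* of the bracket rather than on its length. The number of independent brackets grows doubly exponentially with the depth. Hence the exponent deteriorates very slowly with the dimension.

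Two difficulties arise in making this exact. First, affine modes have few parameters, so it is not clear that they can use all the available brackets. We show that they can. Second, a competing model may depend on $h$ and on the data, and its modes may nearly cancel at many different scales. We rule out any gain from such models by constructing a coordinate along which they are all slow.

### 1.1 Related Work

Bounded-error identification usually measures one-step residuals; see [1, 2] and the monograph [3]. That criterion behaves very differently from ours: the identity map alone has one-step residual at most $h$ on our data, but its simulation never moves. Hanke et al. [4] synthesize switching affine systems that approximate a given limit cycle. Our concern is the best error over all trajectories for a fixed number of modes.

It is classical that bracket-generating vector fields can approximate arbitrary paths [5], and that semisimple Lie algebras have two generators [6]. These facts already suggest that three modes should suffice qualitatively. Two vector fields suffice for point-to-point controllability [7], whereas we show that two affine modes cannot follow all paths.

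The closest quantitative results are due to Jean [8] and to Jean and Prandi [9]. They fix an equiregular system and a path whose direction requires brackets of length $r$. Following the path inside a *sub-Riemannian* tube of radius $\tau$ then takes $\Theta(\tau^{-r})$ pieces of length $\tau$ [9, Theorem 1.1]. With one piece per time step, this corresponds to error $h^{1/r}$, and $k$ fields need $r\ge\log_k n-1$ to span $\mathbb R^n$. We measure error in the norm of the state space, as identification does, and obtain a doubly logarithmic value instead. Our lower bound is also uniform over all systems and needs no regularity assumption.

We borrow several tools. Filtering brackets by depth gives the classical derived flag [10]. Nested group commutators are familiar from the Solovay–Kitaev algorithm [11]. Our switching rule feeds back the accumulated error, as in sigma-delta quantization [12]. The lower bound uses canonical coordinates of the second kind, a standard device in [8, 9].

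## 2 Problem Formulation

Vectors are written in bold, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the $L_\infty$ norm. We assume $n\ge2$ and put $k=m-1$. Constants may depend on $m$ and $n$ unless they are called absolute.

A *model* consists of $m$ affine maps $f_1,\dots,f_m$ of $\mathbb R^n$. As in [1, Remark 1], we regard them as matrices acting on the augmented state $(1,\mathbf x)$. A *run* is a sequence with $\mathbf z(t+1)=f_{\sigma(t)}(\mathbf z(t))$ for some switching signal $\sigma$.

**Definition 1** (Reproducing With Error $\tau$)**.** A trajectory $\mathbf x(0),\dots,\mathbf x(N)\in[0,1]^n$ is *$h$-slow* if $\|\mathbf x(t+1)-\mathbf x(t)\|\le h$ for all $t$. A model *reproduces* it with error $\tau$ if some run satisfies $\|\mathbf z(t)-\mathbf x(t)\|\le\tau$ for all $t$.

Let $\tau^*(m,n,h)$ be the infimum of those $\tau$ for which every $h$-slow trajectory, of any finite length, is reproduced with error $\tau$ by some model with $m$ modes.

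*Remark 1.* The model may depend on the trajectory, and its entries need not be bounded. Linear modes with a relative tolerance are treated in Appendix A.

### 2.1 Reproduction with a Fixed Number of Modes

Let $X_1,\dots,X_k$ be noncommuting variables, and write $[P,Q]=PQ-QP$. Each $X_j$ is a *bracket of depth* $1$. If $P$ and $Q$ are brackets, then $[P,Q]$ is a bracket whose depth is one more than the larger of their depths. Let $F_r$ be the real span of the brackets of depth at most $r$, with $F_0=0$. Thus $F_{r+1}=F_r+[F_r,F_r]$ for $r\ge1$. For $m\geq3$, define
$$d_r=\dim F_r,\qquad \kappa=\min\{r: d_r\ge n\}.$$
We can now state our main result.

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all $0<h\le1$.*

*(a) If $m\ge3$, then $c\,h^{1/\kappa}\le\tau^*(m,n,h)\le C\,h^{1/\kappa}$. The upper bound is attained by a model that depends only on $(m,n,h)$, with a switching signal computed online.*

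*(b) If $m\le2$, then $\tau^*(m,n,h)\ge c$.*

The next lemma implies that, for $n\ge k\ge2$,
$$\log_2\log_k n+1\ \le\ \kappa\ \le\ \lceil\log_2\log_k n\rceil+5 .$$

**Lemma 1.** *Let $k\ge2$.*

*(i) We have $d_r\le k^{2^{r-1}}$ for $r\geq1$, and $d_r\ge k^{2^{r-5}}$ for $r\ge5$.*

*(ii) The elements of $F_r$ of degree at most $i$ form a space of dimension at least $\min(i,d_r)$.*

*Proof.* We use three facts about free Lie algebras [13]. The component of degree $i$ is spanned by the brackets $[X_{j_1},[X_{j_2},\dots]]$, so it lies in $F_i$. By Witt's formula, the component of degree $5$ has dimension $(k^5-k)/5\ge3k$. Finally, every subalgebra is free, so linearly independent elements never commute.

(i) The upper bound follows from $d_{r+1}\le d_r+\binom{d_r}2\le d_r^2$. For the lower bound, let $W$ be a space of homogeneous polynomials of a common degree, with $\dim W=g\ge3$. The $g^2$ products of pairs of basis elements are independent. Hence $[W,W]$ is again homogeneous and has dimension $\binom g2\ge g^2/3$. Starting from the component of degree $5$, each further level at least squares $g/3$.

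(ii) The space $F_r$ is spanned by homogeneous elements, so it suffices to show that their degrees form an interval $\{1,\dots,e\}$. This holds for $F_1$. If it holds for $F_r$, then all degrees in $F_{r+1}$ are at most $2e$. Degrees $1$ and $2$ occur. Each of $3,\dots,2e-1$ is a sum of two distinct degrees of $F_r$, and it occurs because the corresponding elements do not commute. □

## 3 Analysis by Nested Commutators

We prove Theorem 1 in three stages. We first give a switching algorithm that works whenever the brackets of depth at most $r$ span the state space. We then construct modes for which $r=\kappa$. Finally, we show that no model does better.

We identify an affine vector field $\mathbf x\mapsto B\mathbf x+\mathbf b$ with the matrix $\left(\begin{smallmatrix}0&0\\ \mathbf b&B\end{smallmatrix}\right)$. The bracket of vector fields agrees with the matrix commutator up to sign. Given fields $Y_1,\dots,Y_k$, we write $F_r(Y)$ for the result of substituting them into $F_r$.

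### 3.1 Following a Trajectory

Fix $Y_1,\dots,Y_k$, and let $s>0$ be small with $1/s$ an integer. Our modes are
$$A_j=\exp(sY_j)\quad(j\in[k]),\qquad A_m=(A_k\cdots A_1)^{-1}.\tag{1}$$

**Lemma 2.** *Let $Z$ be plus or minus a bracket of the $Y_j$ of depth at most $r$. There is a nonempty sequence of $O(s^{1-r})$ modes whose product is $I+sZ+O(s^2)$ and whose partial products are all $I+O(s)$.*

*Proof.* Since $A_mA_k\cdots A_1=I$, the inverse of a mode is the product of the other modes in cyclic order. We may therefore use inverses, at the cost of a constant factor in length. Inverting a sequence changes the sign of $Z$ and preserves the bound on partial products.

The claim is clear for depth $1$. Suppose that sequences for $Z$ and $Z'$ have products $G$ and $H$. Then
$$GHG^{-1}H^{-1}=I+[G,H]\,G^{-1}H^{-1}=I+s^2[Z,Z']+O(s^3).$$
Repeating this commutator $1/s$ times gives $I+s[Z,Z']+O(s^2)$. All partial products remain $I+O(s)$, and the length grows by a factor $O(1/s)$. □

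**Lemma 3.** *Suppose that $F_r(Y)$ spans $\mathbb R^n$ at every point of $[-1,2]^n$. There is $c>0$ such that, for small $s$ and $h\le cs^r$, the model (1) reproduces every $h$-slow trajectory with error $O(s)$.*

*Proof.* By compactness, there is $c_0>0$ with the following property. For every $\mathbf z\in[-1,2]^n$ and every $\mathbf e\in\mathbb R^n$, some signed bracket $Z$ of depth at most $r$ satisfies $\langle Z(\mathbf z),\mathbf e\rangle\ge c_0\|\mathbf e\|_2$.

The algorithm starts at $\mathbf z(0)=\mathbf x(0)$ and works in phases. Each phase picks such a $Z$ for the current error $\mathbf e=\mathbf x-\mathbf z$ and applies the sequence from Lemma 2. We have
$$\|\mathbf e-sZ(\mathbf z)\|_2^2\le\|\mathbf e\|_2^2-2c_0s\|\mathbf e\|_2+O(s^2).$$
Hence there is a constant $R$ such that $\|\mathbf e-sZ(\mathbf z)\|_2\le\|\mathbf e\|_2-c_0s/2$ whenever $\|\mathbf e\|_2\ge Rs$.

The remainder in Lemma 2 contributes $O(s^2)$, and the data moves by $O(hs^{1-r})$ during the phase. For small $c$ and $s$, these add up to at most $c_0s/4$. Thus a phase that starts with error at least $Rs$ ends with an error smaller by at least $c_0s/4$. Within any phase, the error changes by $O(s)$. By induction, the error is always $O(s)$, and in particular $\mathbf z$ stays in $[-1,2]^n$. □

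### 3.2 Choosing the Modes

The hypothesis of Lemma 3 requires $d_r\ge n$. We show that this count is the only obstruction.

**Lemma 4.** *If $k\geq2$ and $d_r\ge n$, there are affine fields $Y_1,\dots,Y_k$ such that $F_r(Y)$ spans $\mathbb R^n$ at every point of $[-1,2]^n$.*

*Proof.* It suffices to span at the origin. Spanning then holds in a neighborhood, which we can enlarge by conjugating with a dilation.

Index the augmented coordinates by $0,\dots,n$, so that the origin is $\mathbf e_0$. Let $Y_j$ be strictly lower triangular, with an indeterminate $\theta_{jia}$ in each position $(i,a)$ with $a<i$. Define noncommutative polynomials
$$p_0=1,\qquad p_i=\sum_{j\in[k]}\sum_{a<i}\theta_{jia}\,X_j\,p_a .$$
The coefficient of a word $w$ in $p_i$ is the $i$th coordinate of $w(Y)\mathbf e_0$.

Declare the words orthonormal, and let $\pi$ be the orthogonal projection onto $F_r$. Then $F_r(Y)$ spans at the origin exactly when $\pi p_1,\dots,\pi p_n$ are independent. We prove independence over the field $\mathbb R(\theta)$. This gives a nonzero minor, and hence suitable real values of $\theta$.

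Suppose independence fails. Let $\ell<n$ be maximal such that $\pi p_1,\dots,\pi p_\ell$ are independent, and let $S$ be their span over $\mathbb R(\theta)$. We claim that, for $q=0,\dots,\ell+1$,
$$\pi(wp_a)\in S\quad\text{whenever } |w|\le q\text{ and }0\le a\le\ell+1-q.\tag{2}$$
For $q=0$, this follows from the maximality of $\ell$ and from $\pi p_0=0$.

Assume (2) for some $q\le\ell$, and put $i=\ell+1-q$. Take a word $w$ of length $q$, an index $j\in[k]$, and $a<i$. By (2),
$$\pi(wp_i)=\sum_{e=1}^{\ell}\gamma_e\,\pi p_e\qquad\text{with }\gamma_e\in\mathbb R(\theta).$$
Applying $\partial=\partial/\partial\theta_{jia}$ gives
$$\pi(wX_jp_a)=\sum_e(\partial\gamma_e)\,\pi p_e+\sum_e\gamma_e\,\pi(\partial p_e).$$
We have $\partial p_e=0$ for $e<i$. For $i\le e\le\ell$, the recursion shows that $\partial p_e$ is a combination of terms $up_a$, where $u$ is a word with $|u|\le e-i+1\le q$. By (2), the right-hand side therefore lies in $S$. This proves (2) for $q+1$.

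Taking $q=\ell+1$, we find that $S$ contains $\pi w$ for every word of length at most $\ell+1$. Hence $S$ contains every element of $F_r$ of degree at most $\ell+1$. By Lemma 1(ii), $\dim S\ge\min(\ell+1,d_r)=\ell+1$, a contradiction. □

Lemmas 3 and 4, with $r=\kappa$ and $s$ of order $h^{1/\kappa}$, give the upper bound in Theorem 1(a) for small $h$. For the remaining $h$, a constant mode suffices.

### 3.3 Barrier Argument

We prove the lower bounds in (a) and (b) together. In (b) we may take $m=2$.

Suppose the bound fails. Then there are sequences $h=h_\nu$ and $\tau=\tau_\nu>\tau^*(m,n,h_\nu)$ with $\tau\to0$ and, in case (a), $\tau^\kappa/h\to0$. Since $\tau^*$ is nondecreasing in $h$, we may replace $h$ by $\min(h,\sqrt\tau)$ and assume $h\to0$. Put $\delta=\tau^{\kappa-1}$ in case (a) and $\delta=h$ in case (b). In both cases,
$$\tau\delta=o(h).\tag{3}$$
We will reach a contradiction by proving $h=O(\tau\delta)$.

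**Test Data:** Let $\Gamma$ be a finite $\tau$-dense subset of $[0,1]^n$, and let $T=\lceil1/\delta\rceil$. For distinct $\mathbf p,\mathbf p'\in\Gamma$, the *shuttle* from $\mathbf p$ to $\mathbf p'$ starts at $\mathbf p$ and moves back and forth between the two points for $T$ steps. Each crossing consists of $\lceil\|\mathbf p-\mathbf p'\|/h\rceil$ equal steps. We join all shuttles into one finite $h$-slow trajectory. For each $\nu$, some model $f_1,\dots,f_m$ reproduces this trajectory with error $\tau$, and so it reproduces every shuttle.

**Orders of Magnitude:** From now on, all asymptotic statements are taken along a fixed nonprincipal ultrafilter on the indices $\nu$. Thus any two positive sequences satisfy exactly one of $a=o(b)$, $a\asymp b$ and $b=o(a)$. We call a sequence of real numbers a *scalar*.

Let $\mathbb K$ be the field of sequences of real rational functions on $\mathbb R^n$ of bounded degree, identified along the ultrafilter. A nonzero $g\in\mathbb K$ can be written as $aP/Q$, where $a$ is a positive scalar and the polynomials $P,Q$ have largest coefficient of modulus $1$. These polynomials have nonzero limits. On any closed ball that avoids the zeros of the limits, we have $|g|\asymp a$. So $a$ is determined up to $\asymp$, and we call it the *size* of $g$.

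Let $\mathcal O$ consist of zero and the elements of size $O(1)$. Let $\mathcal X=\mathcal O^n$, viewed as a module of vector fields. We use three facts.

1. Given finitely many nonzero elements of $\mathbb K$, there is a fixed ball inside $(0,1)^n$ on which each has constant sign and modulus $\asymp$ its size, and its derivatives of any fixed order are $O(\text{size})$. Indeed, the ball need only avoid the zeros of finitely many nonzero polynomials. We call such a ball *regular* for these elements.
2. The ring $\mathcal O$ is closed under differentiation, so $\mathcal X$ is closed under brackets. Each nonzero element of $\mathcal O$ is a scalar times a unit. Hence, of any two elements, one divides the other.
3. Every finitely generated submodule $\mathcal M\subseteq\mathcal X$ has a *normal form* $\mathcal M=\sum_a v_a\mathcal OZ_a$. Here $Z_1,\dots,Z_n$ is a basis of $\mathcal X$, and the weights $1\ge v_1\ge\dots\ge v_n\ge0$ are scalars. This follows by row and column elimination, always pivoting on an entry of largest size. The number of nonzero weights is the rank of $\mathcal M$ over $\mathbb K$.

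All balls below are regular for the nonzero components of the maps $f_j-\mathrm{id}$.

**Lemma 5.** *We have $h=O(\tau)$. Every mode that a reproducing run uses inside a regular ball is the time-$\tau$ flow of an affine field $Y_j\in\mathcal X$.*

*Proof.* Let $a_j$ be the largest modulus of a coefficient of $f_j-\mathrm{id}$. On the ball, $\|f_j(\mathbf z)-\mathbf z\|\asymp a_j$. A reproducing run takes steps of length at most $h+2\tau$. So the modes it uses there have $a_j=O(h+\tau)=o(1)$, and they are $2$-Lipschitz.

Take $\mathbf p\in\Gamma$ within $\tau$ of the center of the ball. Let $\mathbf p'\ne\mathbf p$ be any point of $\Gamma$ within $h$ of $\mathbf p$. The first step of their shuttle shows that $\|f_j(\mathbf p)-\mathbf p'\|\le3\tau$ for some $j$. If $h>\tau$, it follows that $m+1$ cubes of radius $4\tau$ cover the cube of radius $h-\tau$ around $\mathbf p$. Comparing volumes gives $h=O(\tau)$.

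Thus $a_j=O(\tau)$ for the modes used, and we take $Y_j=\tau^{-1}\log f_j$. □

We define $Y_j$ in this way whenever $a_j=O(\tau)$, and set $Y_j=0$ for the other modes. We now set mode $m$ aside. The next lemma assigns to the first $k$ modes a speed limit $v_a$ in each direction of a frame.

**Lemma 6.** *There is a module $\mathcal M=\sum_av_a\mathcal OZ_a$ in normal form, with $v_n=\delta$, that contains $Y_1,\dots,Y_k$ and all the fields $\tau\min(v_a,v_b)[Z_a,Z_b]$.*

*Proof.* For a finitely generated $\mathcal M\subseteq\mathcal X$, let $\Phi(\mathcal M)$ be generated by $\mathcal M$ and all fields $v[Z,Z']$ such that $v\in[0,1]$ is a scalar, $Z,Z'\in\mathcal X$, and $vZ,vZ'\in\mathcal M$. The map $\Phi$ preserves inclusions. We claim that, for any normal form of $\mathcal M$,
$$\Phi(\mathcal M)=\mathcal M+\sum_{a,b}\min(v_a,v_b)\,\mathcal O\,[Z_a,Z_b].\tag{4}$$
The inclusion $\supseteq$ is immediate. Conversely, write $Z=\sum g_aZ_a$ and $Z'=\sum g'_bZ_b$ with coefficients in $\mathcal O$. Then $vg_a\in v_a\mathcal O$ and $vg'_b\in v_b\mathcal O$. The Leibniz rule gives
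$$v[Z,Z']=\sum_{a,b}vg_ag'_b[Z_a,Z_b]+\sum_bZ(vg'_b)Z_b-\sum_aZ'(vg_a)Z_a .$$
Here $vg_ag_b'\in\min(v_a,v_b)\mathcal O$. The last two sums lie in $\mathcal M$, because each $v_a\mathcal O$ is closed under differentiation. This proves (4), which also shows that $\Phi(\mathcal M)$ is finitely generated.

For a scalar $\eta\in[0,1]$, the module $\mathcal M+\eta\mathcal X$ has a normal form with the same basis and weights $\max(v_a,\eta)$. Hence (4) gives
$$\Phi(\mathcal M+\eta\mathcal X)\subseteq\Phi(\mathcal M)+\eta\mathcal X.\tag{5}$$

Let $\mathcal Y=\sum_{j\in[k]}\mathcal OY_j$. We need a module with last weight $\delta$ such that $\mathcal Y+\tau\Phi(\mathcal M)\subseteq\mathcal M$.

In case (b), $\mathcal Y$ has rank at most $1<n$, so $\Phi(\mathcal Y)=\mathcal Y$ by (4). By (5), we can take $\mathcal M=\mathcal Y+\delta\mathcal X$.

In case (a), define $\mathcal M_0=0$ and $\mathcal M_{r+1}=\mathcal Y+\tau\Phi(\mathcal M_r)$. Induction using (5) gives
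$$\mathcal M_{r+1}\subseteq\mathcal M_r+\tau^r\mathcal X.$$
Take $\mathcal M=\mathcal M_{\kappa-1}+\delta\mathcal X$. Since $\delta=\tau^{\kappa-1}$,
$$\mathcal Y+\tau\Phi(\mathcal M)\subseteq\mathcal M_\kappa+\delta\mathcal X\subseteq\mathcal M .$$
By induction and the Leibniz rule, $\mathcal M_r$ lies in the $\mathbb K$-span of $F_r(Y)$. So $\mathcal M_{\kappa-1}$ has rank at most $d_{\kappa-1}<n$. Its last weight is therefore $0$, and the last weight of $\mathcal M$ is $\delta$. □

Write $[Z_a,Z_b]=\sum_ic^i_{ab}Z_i$. Choose a ball, with center $\mathbf x_0$, that is also regular for the entries and determinant of the frame, for the $c^i_{ab}$, and for the coefficients of $Y_1,\dots,Y_m$ in the frame. By Lemma 6, on this ball
$$c^i_{ab}=O(1),\qquad \tau\min(v_a,v_b)\,c^i_{ab}=O(v_i).\tag{6}$$
We next turn the frame into coordinates that obey the same speed limits.

**Lemma 7.** *There are uniformly bi-Lipschitz coordinates $\phi_1,\dots,\phi_n$ on a fixed neighborhood of $\mathbf x_0$ such that, within any distance $O(\tau)$ of $\mathbf x_0$,*
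$$Z_a\phi_i=\mathbb 1_{a=i}+O(\tau)\qquad\text{and}\qquad Z_a\phi_i=O(v_i/v_a).$$

*Proof.* Let $\Psi(\mathbf u)=e^{u_1Z_1}\circ\cdots\circ e^{u_nZ_n}(\mathbf x_0)$, where $e^{uZ}$ denotes the flow of $Z$. The frame has bounded derivatives and its determinant is bounded away from zero. So $\Psi$ has a uniformly bi-Lipschitz inverse $\phi$ on a fixed neighborhood of $\mathbf x_0$.

Write $\partial\Psi/\partial u_a=\sum_iM_{ia}Z_i$, so that $Z_a\phi_i=(M^{-1})_{ia}$. The vector $\partial\Psi/\partial u_a$ is obtained by pushing $Z_a$ forward along the flows of $Z_{a-1},\dots,Z_1$, for a total time $O(\tau)$. Along the flow of $Z_b$, the coefficients of a pushed-forward vector $\sum\xi_iZ_i$ satisfy
$$\dot\xi_i=-\sum_ec^i_{be}\,\xi_e .$$
The first bound in (6) gives $M=I+O(\tau)$, which proves the first estimate.

For the second, fix $a$ and put $w_i=\min(v_i,v_a)$. For $b<a$ we have $w_e\le\min(v_b,v_e)$. By (6), the quantity $\tau|c^i_{be}|w_e$ is both $O(v_i)$ and $O(v_a)$, so it is $O(w_i)$. Hence the differential equation above has Lipschitz constant $O(1/\tau)$ in the norm $\max_i|\xi_i|/w_i$. The initial vector has norm $1/v_a$, and Grönwall's inequality gives $M_{ia}=O(v_i/v_a)$.

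With $V=\mathrm{diag}(v_1,\dots,v_n)$, the matrix $V^{-1}MV$ is thus bounded and has determinant $1+O(\tau)$. Its inverse is bounded too, which is the second estimate. □

It remains to account for mode $m$. If it exceeds the speed limits, it pushes some coordinate in a fixed direction. The other modes must undo this, so mode $m$ can be used only rarely.

*Proof of the lower bounds in Theorem 1.* Choose $\mathbf p,\mathbf p'\in\Gamma$ within $\tau$ of $\mathbf x_0$ and of $\Psi(0,\dots,0,L\tau)$, respectively. For a large enough constant $L$, the values of $\phi_n$ on the $\tau$-neighborhoods of $\mathbf p$ and $\mathbf p'$ differ by at least $\tau$.

Consider a run $\mathbf z(0),\dots,\mathbf z(T)$ that reproduces their shuttle. The run and the flow arcs joining its states stay within $O(\tau)$ of $\mathbf x_0$. By Lemma 5, a crossing takes $O(\tau/h)$ steps, which is $o(T)$ by (3). So there are $\Omega(Th/\tau)$ complete crossings, and
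$$\sum_{t<T}\big|\phi_n(\mathbf z(t+1))-\phi_n(\mathbf z(t))\big|=\Omega(Th).\tag{7}$$

For $j\in[k]$, we have $Y_j\in\mathcal M$. By Lemma 7, a step in mode $j$ changes each $\phi_i$ by $O(\tau v_i)$. These modes contribute $O(T\tau\delta)$ to (7).

If $Y_m=0$, then mode $m$ contributes nothing. Otherwise, write $Y_m=\sum g_aZ_a$. Let $\lambda$ be the largest of the sizes of the $g_a/v_a$. By Lemma 7, a step in mode $m$ changes $\phi_n$ by $O(\lambda\tau\delta)$.

Let $i$ be the least index for which $g_i/v_i$ has size $\asymp\lambda$, and consider $Y_m\phi_i=\sum_ag_a\,Z_a\phi_i$.

- Each term with $a<i$ is $o(\lambda v_a)\cdot O(v_i/v_a)=o(\lambda v_i)$.
- Each term with $a>i$ is $O(\lambda v_a)\cdot O(\tau)=o(\lambda v_i)$.
- The term with $a=i$ has constant sign and modulus $\asymp\lambda v_i$.

Hence every step in mode $m$ moves $\phi_i$ in the same direction, by $\Omega(\lambda\tau v_i)$. The net change of $\phi_i$ over the run is $O(\tau)$. If mode $m$ is used $T_m$ times, then
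$$T_m\lambda\tau v_i=O(T\tau v_i+\tau).$$
Since $v_i\ge\delta\ge1/T$, we get $T_m\lambda=O(T)$. So mode $m$ also contributes $O(T\tau\delta)$ to (7). Therefore $h=O(\tau\delta)$, which contradicts (3). □

## 4 Evaluation on Examples

**Small Dimensions:** By Witt's formula,
$$d_1=k,\qquad d_2=k+\binom k2,\qquad d_3=d_2+\frac{k^3-k}3+\binom{\binom k2}2 .$$
For $k=2$, the space $F_4$ has dimensions $2,1,2,3,2,1$ in degrees $1,\dots,6$, so $d_4=11$. Table 1 lists the resulting rates.

Table 1: Dimensions $n$ in which the optimal error has the given order.

| Modes | $h$ | $h^{1/2}$ | $h^{1/3}$ |
|---|---|---|---|
| $m=3$ | 2 | 3 | 4–5 |
| $m=4$ | 2–3 | 4–6 | 7–17 |
| $m=5$ | 2–4 | 5–10 | 11–45 |

With three modes, the order is $h^{1/4}$ for $6\le n\le11$. Brackets of *length* at most four span only eight dimensions. So depth already improves on the rate suggested by [8, 9] at $n=9$.

**Three Modes in Three Dimensions:** For $n=3$, an optimal model is
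$$f_1(\mathbf x)=\mathbf x+s(1,0,0),\quad f_2(\mathbf x)=\mathbf x+s(0,1,x_1),\quad f_3(\mathbf x)=\mathbf x-s(1,1,x_1),$$
with $s$ a suitable multiple of $\sqrt h$. The sequence $2,1,3$ lowers $x_3$ by $s^2$, and the sequence $1,1,2,2,3,3$ raises it by $s^2$. Both leave $x_1$ and $x_2$ unchanged.

**Handwriting and Mechanical Systems:** Three affine modes reproduce every planar pen trace with error $O(h)$. In a four-dimensional state space, such as that of an acrobot or a cartpole, they reproduce every bounded trajectory with error $O(h^{1/3})$. This does not affect the one-step errors reported in [1]. It shows that, at fine sampling, agreement of trajectories cannot replace such a test when the switching signal is chosen with knowledge of the data.

## 5 Conclusions: Limitations, Future Work and Broader Impacts

We have determined, up to constant factors, how accurately $m$ affine modes can reproduce arbitrary slowly varying data. The work has three limitations. (a) The constants depend on $m$ and $n$, and the lower-bound constant is not explicit. (b) For linear modes with relative error, we determine $\kappa$ only up to an additive constant. (c) The construction switches rapidly. A fixed dwell time $D$ does not change the exponent, since each mode in (1) can be replaced by its $D$th root and held for $D$ steps. Switching determined by the state is not covered and remains to be studied.

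In applications where a learned model supports safety decisions, a close simulation with a fitted switching signal should not be accepted on its own as evidence that the modes are correct.

## A Linear Modes and Relative Tolerance

Consider trajectories in $\mathbb R^n\setminus\{0\}$ with $\|\mathbf x(t+1)-\mathbf x(t)\|\le h\|\mathbf x(t)\|$. Define $\epsilon^*(m,n,h)$ in the same way as $\tau^*$, using linear modes and the requirement $\|\mathbf z(t)-\mathbf x(t)\|\le\epsilon\|\mathbf x(t)\|$.

**Theorem 2.** *We have $\epsilon^*\ge\tau^*/2$, so both lower bounds of Theorem 1 hold for $\epsilon^*$. For $m\ge3$, we have $\epsilon^*=O(h^{1/(\kappa+C_0)})$, where $C_0$ is an absolute constant.*

*Proof.* For the lower bound, translate the cube to $[1,2]^n$, where $1\le\|\mathbf x\|\le2$.

For the upper bound, suppose that $Y_1,\dots,Y_k$ are $n\times n$ matrices such that $F_r(Y)$ contains all matrices of trace zero. Then $F_r(Y)$ spans $\mathbb R^n$ at every nonzero point. The proof of Lemma 3 applies if we rescale to $\|\mathbf x\|_2=1$ before each phase. Rescaling multiplies an error of $O(s)$ by $1+O(s)$, and the decrease of $c_0s/4$ absorbs this. So $\epsilon^*=O(h^{1/r})$, and it remains to achieve $r\le\kappa+C_0$.

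If $n\le7$, split the coordinates into blocks of size one. Otherwise, use four large blocks of size $b=\lfloor n/4\rfloor$ and at most three blocks of size one. Let $Y_1$ act on block $i$ as the scalar $2^i$, and let the other $Y_j$ have zero diagonal blocks. There are at most $42$ differences $2^i-2^{i'}$ with $i\ne i'$, and they are distinct. Lagrange interpolation in the operator $[Y_1,\cdot]$ therefore shows that each off-diagonal block of each $Y_j$, taken alone, lies in $F_{42}(Y)$. If $n\le7$, we fill the off-diagonal entries of $Y_2$ with ones, and one more level gives all matrices of trace zero.

Otherwise, define $2k+1$ *letters* acting on $\mathbb R^b$, with basis $\mathbf e_0,\dots,\mathbf e_{b-1}$. They are the maps $\mathbf e_i\mapsto\mathbf e_{(ki+a)\bmod b}$ for $0\le a<k$, their transposes, and $\mathbf e_0\mathbf e_0^\top$. By base-$k$ expansion, every $b\times b$ matrix unit is a product of $2\lceil\log_kb\rceil+1$ letters. By Lemma 1(i), this number is at most $2^{\kappa+1}$.

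Place identity matrices in the large positions $(1,2),(2,3),(3,4),(4,1)$ of $Y_2$. Place the letters among the remaining $8+12(k-2)\geq2k+1$ large off-diagonal positions of $Y_2,\dots,Y_k$. In $Y_2$, also join each singleton to the first coordinate by unit entries in both directions.

Write $E_{ij}(P)$ for the matrix whose only nonzero block is $P$, in position $(i,j)$. For distinct $i,j,l$,
$$[E_{ij}(P),E_{jl}(Q)]=E_{il}(PQ).$$
A bounded number of levels thus puts the identity and every letter in every large off-diagonal position. Each further level doubles the length of the available products. After $\kappa+1$ more levels, we have all matrix units between distinct large blocks. The same identity, applied to single coordinates, gives all off-diagonal matrix units in a bounded number of further levels. One last level gives all matrices of trace zero. □

The constant $C_0$ cannot be removed.

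**Lemma 8.** *If $n$ is odd and $m=n+1$, then $\kappa=1$, but $\epsilon^*/h\to\infty$ as $h\to0$.*

*Proof.* Suppose that a tolerance $O(h)$ is achievable along a sequence $h\to0$. Take a finite $h$-dense subset of the shell $\frac12\le\|\mathbf x\|_2\le2$. By joining trajectories as in Section 3.3, we obtain one model that reproduces every segment in the shell with endpoints in this set, traversed in $O(1+\text{length}/h)$ steps.

Put $B_j=A_j-I$. Pass to a subsequence along which each $\|B_j\|_2$ either tends to zero or stays bounded away from zero. Call mode $j$ *small* in the first case. Let $\beta$ be the maximum of $h$ and the norms $\|B_j\|_2$ of the small modes, and put $\rho=h/\sqrt\beta$. Then $h=o(\rho)$ and $\rho\to0$.

Let $B'_j=B_j$ for small modes and $B'_j=0$ otherwise. The determinant of the $n$ vectors $(B'_j-B'_m)\mathbf x$, $j\in[n]$, is an odd function of $\mathbf x$. It therefore vanishes at some Euclidean unit vector $\mathbf x$. So there is a unit vector $\mathbf y$ for which all the numbers $\mathbf y^\top B'_j\mathbf x$ are equal. Changing the sign of $\mathbf y$ if necessary, we may assume that they are nonpositive.

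Within Euclidean distance $\rho$ of $\mathbf x$, a small mode increases $\mathbf y^\top\mathbf z$ by at most $\beta\rho=o(h)$. Any other mode can be used only where $\|B_j\mathbf z\|=O(h)$, which confines $\mathbf z$ to a slab of width $O(h)$. By volume, some ball of radius $\Omega(\rho)$ in this neighborhood misses all these slabs.

Crossing the middle half of that ball in direction $\mathbf y$, up to $O(h)$ at the endpoints, takes $O(\rho/h)$ steps. The run must increase $\mathbf y^\top\mathbf z$ by $\Omega(\rho)$, but it can increase it by only $o(\rho)$. This is a contradiction. □
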